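\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Optimal Non-Asymptotic Lower Bound \\ for Learning with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Orabona and P\'al
on the expected maximum of $d$ independent symmetric random walks, and hence of
their lower bound on the minimax regret of learning with expert advice. The
proof needs no estimate of a binomial tail or a binomial coefficient. It uses
a threshold rule, the mean and variance of a biased walk, and the inequality
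$e^u \ge 1+u$. The resulting bound is stronger than the original and holds in
a wider range. The threshold rule also yields their bound for Gaussian
variables.
\end{abstract}

\section{Introduction}

Let $Z^{(n)}_1, \dots, Z^{(n)}_d$ be independent symmetric random walks of
length $n$, that is, sums of $n$ independent uniform signs. Their maximum
satisfies the classical inequality (see Appendix~\ref{section:upper-bounds})
\begin{equation}
\label{equation:upper-bound}
\Exp \left[ \max_{1 \le i \le d} Z^{(n)}_i \right] \le \sqrt{2 n \ln d} \; .
\end{equation}
\citet{OrabonaP15} proved a non-asymptotic converse with the same leading
constant. To state it, write for $d \ge 2$
$$
b = \sqrt{2 \ln d - 2 \ln \ln d} \; .
$$
Note that $b \ge \sqrt{2}$, because $u - \ln u \ge 1$ for $u > 0$. Let $D(p\|q)$ be the
Kullback--Leibler divergence between Bernoulli distributions with means $p$ and $q$, and let
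$$
\psi(u) = \frac{D\left(\frac12 + u \,\middle\|\, \frac12\right)}{2u^2}
= \frac{(1+2u)\ln(1+2u) + (1-2u)\ln(1-2u)}{4u^2}
= \sum_{k=1}^\infty \frac{(2u)^{2k-2}}{k(2k-1)} \; .
$$
The series shows that $\psi$ increases on $[0,\frac12]$ from $\psi(0) = 1$ to
$\psi(\frac12) = 2 \ln 2$. The theorem of Orabona and P\'al says that, for $n \ge 7$ and
$2 \le d \le \exp(\frac{n}{3})$,
\begin{equation}
\label{equation:orabona-pal}
\Exp \left[ \max_{1 \le i \le d} Z^{(n)}_i \right]
\ge \frac{1 - \exp\left(-\frac{\sqrt{\ln d}}{3.1 \sqrt{2\pi}}\right)}{\sqrt{\psi\left(\frac{1.6\sqrt{\ln d}}{2 \sqrt{n}}\right)}} \, \sqrt{n} \, (b-1) - \sqrt{n}
\ge 0.09 \sqrt{n \ln d} - 2\sqrt{n} \; .
\end{equation}

Their proof rests on a sharp lower bound for the binomial tail. That bound is
assembled from a comparison with the Gaussian tail \citep{McKay89}, an
explicit form of Stirling's formula \citep{Robbins55}, and an estimate of the
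Mills ratio \citep{Boyd59}. One could substitute the tail bounds of
\citet{SerovZ12} or \citet{ZhuLH22}, but these too require Stirling's formula
and a good deal of further analysis. A different approach, through the heat
equation, is due to \citet{KobzarKW19}. Its error bound grows polynomially with
$d$, so it does not cover the range of \eqref{equation:orabona-pal}.

We avoid the tail and work with the \emph{expected excess} $\Exp[(X-a)_+]$ of a
variable $X$ over a threshold $a$, where $u_+ = \max\{u,0\}$. The proof of
\eqref{equation:orabona-pal} has two steps. Lemma~\ref{lemma:threshold} shows
that the expected maximum reaches $a$ as soon as the expected excess reaches
$a/(d-1)$. Lemma~\ref{lemma:excess} bounds the expected excess of a walk by the
expectation of a quadratic polynomial of a biased walk. No outside result is
invoked.

The tools are classical. Lemma~\ref{lemma:threshold} adapts to centered
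variables the usual proof of the prophet inequality of \citet{SamuelCahn84};
see \citet{Roughgarden20} and \citet{Zhang26}. Passing to a biased walk is the
change of measure of \citet{Cramer38}, which \citet{Theodosopoulos05}, among
others, used for non-asymptotic tail bounds. Bounding a function by a quadratic
is the idea behind Chebyshev's inequality. Our contribution is the combination,
which we have not seen applied to this problem.

Section~\ref{section:maximum-of-gaussians} presents the threshold rule and
illustrates it on Gaussian variables.
Section~\ref{section:maximum-of-random-walks} proves a strengthening of
\eqref{equation:orabona-pal}, and Section~\ref{section:experts} turns it into a
lower bound on regret.

\section{Maximum of Gaussians}
\label{section:maximum-of-gaussians}

The maximum of several variables is at least as large as any one that we
select. We select the first one that exceeds a threshold.

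\begin{lemma}[Threshold Rule]
\label{lemma:threshold}
Let $d \ge 2$ and let $X, X_1, \dots, X_d$ be i.i.d.\ random variables with mean zero.
Let $a \in \R$ and $q = \Pr[X \le a]$. Then,
$$
\Exp \left[ \max_{1 \le i \le d} X_i \right]
\ge \left(1 + q + \dots + q^{d-2}\right) \Exp\left[ X \ind_{\{X > a\}} \right]
\ge \min \Big\{ a, \ (d-1) \Exp[(X-a)_+] \Big\} \; .
$$
\end{lemma}

\begin{proof}
Let $\tau$ be the first index $i \le d-1$ with $X_i > a$, and let $\tau = d$ if
there is none. For $i \le d-1$, the event $\{\tau = i\}$ contributes $q^{i-1}
\Exp[X \ind_{\{X > a\}}]$ to $\Exp[X_\tau]$. The event $\{\tau = d\}$ is
independent of $X_d$ and contributes zero. Since $\max_i X_i \ge X_\tau$, the
first inequality follows.

For the second, substitute $\Exp[X \ind_{\{X > a\}}] = (1-q) a + \Exp[(X-a)_+]$.
Each of the $d-1$ terms of the geometric sum is at least $q^{d-1}$, so the
middle expression is at least the convex combination
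\[
\left(1 - q^{d-1}\right) \cdot a + q^{d-1} \cdot (d-1) \Exp[(X-a)_+] \; . \qedhere
\]
\end{proof}

For a standard Gaussian, $\Exp[X \ind_{\{X > a\}}]$ equals the density $\phi(a) =
e^{-a^2/2}/\sqrt{2\pi}$. This gives the following theorem, which the later
sections do not use.

\begin{theorem}[Lower Bound for Gaussians]
\label{theorem:gaussians}
Let $d \ge 2$ and let $X_1, \dots, X_d$ be independent $N(0,\sigma^2)$ variables. Then,
$$
\Exp \left[ \max_{1 \le i \le d} X_i \right]
\ge \sigma \left(1 - \exp\left(-\frac{\sqrt{\ln d}}{3\sqrt{\pi}}\right)\right) \sqrt{2 \ln d - 2 \ln \ln d} \; .
$$
\end{theorem}

\begin{proof}
Assume $\sigma = 1$. For $d = 2$ the right side is below $0.3$, while
Lemma~\ref{lemma:threshold} with $a = 0$ gives $\phi(0) > 0.39$. For $d \ge 3$,
let $p = \phi(b)/b < 1$. By Markov's inequality, $\Pr[X_1 > b] \le \Exp[X_1 \ind_{\{X_1 > b\}}]/b = p$.
Lemma~\ref{lemma:threshold} with $a = b$ therefore gives
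$$
\Exp \left[ \max_{1 \le i \le d} X_i \right]
\ge bp \sum_{j=0}^{d-2} (1-p)^j
= b \left(1 - (1-p)^{d-1}\right)
\ge b \left(1 - e^{-(d-1)p}\right) \; .
$$
Since $d \ge 3$, we have $b \le \sqrt{2 \ln d}$, and so
$(d-1) p = \frac{d-1}{d} \cdot \frac{\ln d}{b\sqrt{2\pi}} \ge \frac{\sqrt{\ln d}}{3 \sqrt{\pi}}$.
\end{proof}

The Gaussian bound of \citet{OrabonaP15} is $\sigma \theta b - \sigma
(1-\theta) \sqrt{2/\pi}$ with $\theta = 1 - \exp(-\sqrt{\ln d}/6.35)$. It follows
from Theorem~\ref{theorem:gaussians} because $3\sqrt{\pi} < 6.35$.

\section{Maximum of Random Walks}
\label{section:maximum-of-random-walks}

To apply Lemma~\ref{lemma:threshold} to random walks, we need a lower bound on the
expected excess of one walk. We bias the steps so that the mean of the walk
lies $\sqrt{n}$ above the threshold, and then replace the likelihood ratio by
a tangent line.

\begin{lemma}[Expected Excess of a Random Walk]
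\label{lemma:excess}
Let $Z^{(n)}$ be a symmetric random walk of length $n$ and let $0 \le x < \sqrt{n}$. Then,
$$
\Exp \left[ \left( \frac{Z^{(n)}}{\sqrt{n}} - (x - 1) \right)_+ \right]
\ge \exp\left( - \frac{x^2}{2} \, \psi\left(\frac{x}{2\sqrt{n}}\right) - x \right) \; .
$$
\end{lemma}

\begin{proof}
Let $\epsilon = x/\sqrt{n}$ and $W = Z^{(n)}/\sqrt{n} - x$. Write $\Exp_\epsilon$
for the expectation when the steps are independent and equal $+1$ with
probability $\frac{1+\epsilon}{2}$. Under this biased law, $W$ has mean $0$ and
variance $v = 1 - \epsilon^2$. The biased probability of a path divided by its
unbiased probability is
$$
(1+\epsilon)^{\frac{n + Z^{(n)}}{2}} (1-\epsilon)^{\frac{n - Z^{(n)}}{2}} = e^{K + sW} \; ,
$$
where, on substituting $Z^{(n)} = n \epsilon + \sqrt{n}\, W$,
$$
K = n D\left( \frac{1+\epsilon}{2} \,\middle\|\, \frac12 \right) = \frac{x^2}{2} \, \psi\left(\frac{x}{2\sqrt{n}}\right)
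\qquad \text{and} \qquad
s = \frac{\sqrt{n}}{2} \ln \frac{1+\epsilon}{1-\epsilon} = \sqrt{n} \int_0^\epsilon \frac{du}{1-u^2} \; .
$$
The integrand is at most $1/v$, so $0 \le sv \le x$. For every real $w$,
$$
(1+w)_+ \, e^{s(v-w)} \ge (1+w) \big(1 + s(v-w)\big) \; .
$$
Indeed, for $w \ge -1$ this follows from $e^u \ge 1+u$, and for $w < -1$ the right side
is negative. Since $\Exp_\epsilon[1+W] = 1$ and $\Exp_\epsilon[(1+W)(v-W)] = v - \Exp_\epsilon[W^2] = 0$,
we conclude that
\[
\Exp[(1+W)_+]
= e^{-K - sv} \, \Exp_\epsilon \left[ (1+W)_+ \, e^{s(v-W)} \right]
\ge e^{-K-sv}
\ge e^{-K-x} \; . \qedhere
\]
\end{proof}

It remains to choose the threshold.

\begin{theorem}[Lower Bound for Random Walks]
\label{theorem:random-walks}
Let $2 \le d \le \exp(\frac{n}{2})$. Independent symmetric random walks
$Z^{(n)}_1, \dots, Z^{(n)}_d$ of length $n$ satisfy
$$
\Exp \left[ \max_{1 \le i \le d} Z^{(n)}_i \right]
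\ge \sqrt{n} \, \frac{\sqrt{2 \ln d - 2 \ln \ln d} - 1}{\sqrt{\psi\left(\sqrt{\frac{\ln d}{2n}}\right)}} - \sqrt{n}
\ge 0.95 \sqrt{n \ln d} - 2 \sqrt{n} \; .
$$
\end{theorem}

\begin{proof}
Let $c = \psi\big(\sqrt{(\ln d)/(2n)}\big) \in [1, 2 \ln 2]$ and $x = (b-1)/\sqrt{c}$.
Since $\ln \ln d \ge \ln \ln 2 > -\frac12$, we have $2 \le b^2 < 2 \ln d + 1$. Hence
$$
0 < x \le b - 1 < \sqrt{2 \ln d} \le \sqrt{n} \; .
$$
Thus Lemma~\ref{lemma:excess} applies. As $\psi$ is increasing, $\psi(\frac{x}{2\sqrt{n}}) \le c$, and
$$
\frac{x^2}{2} \, \psi\left(\frac{x}{2\sqrt{n}}\right) + x
\le \frac{(b-1)^2}{2} + (b-1)
\le \frac{b^2}{2}
= \ln \frac{d}{\ln d} \; .
$$
Therefore, with $X = Z^{(n)}_1/\sqrt{n}$ and $a = x-1$,
$$
(d-1) \Exp[(X-a)_+]
\ge \frac{d-1}{d} \ln d
\ge \frac{\ln d}{2}
\ge \sqrt{2 \ln d} - 1
\ge a \; ,
$$
where the third step is the inequality of arithmetic and geometric means.
Lemma~\ref{lemma:threshold} now gives $\Exp[\max_i Z^{(n)}_i] \ge a \sqrt{n}$,
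which is the first inequality of the theorem. For the second, $\ln \ln d \le (\ln d)/e$ implies
\[
a \ge \frac{b}{\sqrt{2 \ln 2}} - 2 \ge \sqrt{\frac{1 - 1/e}{\ln 2}} \sqrt{\ln d} - 2 \ge 0.95 \sqrt{\ln d} - 2 \; . \qedhere
\]
\end{proof}

Theorem~\ref{theorem:random-walks} implies the first inequality of
\eqref{equation:orabona-pal} throughout its range: $b - 1$ is positive, $\psi$
is increasing, $1/\sqrt{2} < 1.6/2$, and the factor $1 - \exp(\cdot)$ in
\eqref{equation:orabona-pal} is less than $1$. That factor also exceeds $0.1$
for $d \ge 2$. So the last display of the proof, which uses only $1 \le c \le 2
\ln 2$, gives the second inequality of \eqref{equation:orabona-pal} as well.

\section{Learning with Expert Advice}
\label{section:experts}

In each round $t = 1, \dots, n$, an algorithm picks an expert $I_t \in \{1,
\dots, d\}$, possibly at random. The losses $\ell_{t,1}, \dots, \ell_{t,d}
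\in [0,1]$ are revealed afterwards. The regret of the algorithm is
$$
\Regret^{(d)}(n) = \sum_{t=1}^n \ell_{t,I_t} - \min_{1 \le i \le d} \sum_{t=1}^n \ell_{t,i} \; .
$$
The passage from random walks to regret is standard
\citep[Theorem~3.7]{Cesa-BianchiL06}, and we include it for completeness.

\begin{theorem}[Lower Bound on Regret]
\label{theorem:regret}
Let $2 \le d \le \exp(\frac{n}{2})$. Every algorithm has, on some fixed sequence of losses in $\{0,1\}$,
$$
\Exp\left[\Regret^{(d)}(n)\right]
\ge \frac{\sqrt{n}}{2} \cdot \frac{\sqrt{2 \ln d - 2 \ln \ln d} - 1}{\sqrt{\psi\left(\sqrt{\frac{\ln d}{2n}}\right)}} - \frac{\sqrt{n}}{2} \; ,
$$
where the expectation is over the algorithm's own randomness, if any.
\end{theorem}

\begin{proof}
Draw all the losses independently and uniformly from $\{0,1\}$. The choice $I_t$ is
independent of the losses of round $t$, so the algorithm's expected total loss is
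$n/2$. The sums $Z^{(n)}_i = \sum_{t=1}^n (1 - 2\ell_{t,i})$ are independent
symmetric random walks, and expert $i$ has total loss $(n - Z^{(n)}_i)/2$. The
expected regret, averaged over the loss sequences, is therefore $\frac12
\Exp[\max_i Z^{(n)}_i]$. Some sequence attains at least this average, and
Theorem~\ref{theorem:random-walks} completes the proof.
\end{proof}

The regret bound of \citet{OrabonaP15} is half the middle expression of
\eqref{equation:orabona-pal}, so Theorem~\ref{theorem:regret} contains it. The
exponential weights algorithm guarantees expected regret at most
$\sqrt{\frac{n}{2} \ln d}$ \citep[Theorem~2.2]{Cesa-BianchiL06}. The ratio of the
lower bound to this guarantee tends to $1$ whenever $d \to \infty$ and $(\ln d)/n \to 0$.

\begin{thebibliography}{99}

\bibitem[Boyd(1959)]{Boyd59}
A.~V. Boyd.
\newblock Inequalities for Mills' ratio.
\newblock \emph{Reports of Statistical Application Research, Union of Japanese Scientists and Engineers}, 6:44--46, 1959.

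\bibitem[Cesa-Bianchi and Lugosi(2006)]{Cesa-BianchiL06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[Cram\'er(1938)]{Cramer38}
H.~Cram\'er.
\newblock Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es.
\newblock \emph{Actualit\'es Scientifiques et Industrielles}, 736:5--23, 1938.

\bibitem[Kobzar et~al.(2019)]{KobzarKW19}
V.~A. Kobzar, R.~V. Kohn, and Z.~Wang.
\newblock New potential-based bounds for prediction with expert advice.
\newblock arXiv:1911.01641, 2019.

\bibitem[McKay(1989)]{McKay89}
B.~D. McKay.
\newblock On Littlewood's estimate for the binomial distribution.
\newblock \emph{Advances in Applied Probability}, 21(2):475--478, 1989.

\bibitem[Orabona and P\'al(2015)]{OrabonaP15}
F.~Orabona and D.~P\'al.
\newblock Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice.
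\newblock arXiv:1511.02176, 2015.

\bibitem[Robbins(1955)]{Robbins55}
H.~Robbins.
\newblock A remark on Stirling's formula.
\newblock \emph{American Mathematical Monthly}, 62(1):26--29, 1955.

\bibitem[Roughgarden(2020)]{Roughgarden20}
T.~Roughgarden.
\newblock Distributional analysis.
\newblock arXiv:2007.13240, 2020.

\bibitem[Samuel-Cahn(1984)]{SamuelCahn84}
E.~Samuel-Cahn.
\newblock Comparison of threshold stop rules and maximum for independent nonnegative random variables.
\newblock \emph{Annals of Probability}, 12(4):1213--1216, 1984.

\bibitem[Serov and Zubkov(2012)]{SerovZ12}
A.~A. Serov and A.~M. Zubkov.
\newblock A full proof of universal inequalities for the distribution function of the binomial law.
\newblock arXiv:1207.3838, 2012.

\bibitem[Theodosopoulos(2005)]{Theodosopoulos05}
T.~Theodosopoulos.
\newblock A reversion of the Chernoff bound.
\newblock arXiv:math/0501360, 2005.

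\bibitem[Zhang(2026)]{Zhang26}
J.~Zhang.
\newblock Threshold rules for the classical prophet inequality.
\newblock arXiv:2605.19871, 2026.

\bibitem[Zhu et~al.(2022)]{ZhuLH22}
H.~Zhu, Z.~Li, and M.~Hayashi.
\newblock Nearly tight universal bounds for the binomial tail probabilities.
\newblock arXiv:2211.01688, 2022.

\end{thebibliography}

\appendix

\section{Upper Bounds}
\label{section:upper-bounds}

This textbook argument serves only to show that the leading constants in
Theorems~\ref{theorem:gaussians} and~\ref{theorem:random-walks} cannot be
improved. Let $d \ge 2$ and $\sigma > 0$, and suppose that $\Exp[e^{sX_i}] \le e^{\sigma^2 s^2/2}$
for all $s > 0$ and $1 \le i \le d$. This holds for $N(0,\sigma^2)$ variables. It also holds
for symmetric random walks with $\sigma^2 = n$, since $\cosh s \le e^{s^2/2}$.
By Jensen's inequality,
$$
\exp\left( s \Exp\left[ \max_{1 \le i \le d} X_i \right] \right)
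\le \sum_{i=1}^d \Exp\left[e^{sX_i}\right]
\le d \, e^{\sigma^2 s^2/2} \; .
$$
The choice $s = \sqrt{2 \ln d}/\sigma$ gives $\Exp[\max_i X_i] \le \sigma
\sqrt{2 \ln d}$, and in particular \eqref{equation:upper-bound}.

\end{document}
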